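\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{The Cost of Unknown Path Loss in Two-Scalar Federated Learning over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) can run over a fading channel without instantaneous channel state information. In the methods of Assaad, Nehme and Debbah, every device sends a pilot and one data scalar, and the server broadcasts the product of the two sums it receives. The pilot must, however, invert the average channel gain of its device. In this paper, we determine up to logarithmic factors how many rounds are needed once this last piece of channel knowledge is removed. Let $N$ devices have peak signal-to-noise ratio $\rho$ and unknown average gains in $[1,\kappa]$, and let $M=\min\{N,\lfloor1/\rho\rfloor\}$ be large. Put $\delta_j=1/T_j(\frac{\kappa+1}{\kappa-1})$, where $T_j$ is the Chebyshev polynomial. In fixed dimension, reaching a fixed relative gradient norm strictly between $\delta_{j+1}$ and $\delta_j$ takes $\widetilde\Theta(\rho^{-2}M^{-1/j})$ rounds, against $O(\rho^{-2}M^{-2})$ with known gains. The lower bound holds for all protocols, with unlimited feedback and local computation. The upper bound keeps the two-scalar format, and it reduces the bias long before any device could estimate its own gain. Both bounds extend to asynchronous devices.
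\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{FL}, devices train a common model by exchanging updates with a server. On a wireless uplink, the cost of this exchange grows with the model size, the number of devices, and the effort spent on channel state information (CSI). Assaad, Nehme and Debbah \cite{AND}, building on \cite{MA}, address all three at once. Their devices transmit simultaneously in two minislots. The first carries a pilot $a_i$, and the second carries a zero-order (ZO) or first-order (FO) measurement of the loss along a random direction. In the product of the two received sums, the cross terms have mean zero, and device $i$ receives the weight $a_i\E[h_i^2]$, where $h_i$ is its fading coefficient. The choice $a_i=1/\E[h_i^2]$ makes the weights equal. The average gains $\E[h_i^2]$ are thus the only channel knowledge left, and \cite{AND} regards them as easy to obtain because they vary slowly.

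In this paper, we ask whether this knowledge can also be removed. The question matters most when the signal-to-noise ratio (SNR) $\rho$ of each device is small, so that devices must pool their power to be heard. Take $\rho=1/N$. With known gains, the number of rounds needed for a given accuracy does not grow with $N$, whereas estimating even one gain from the uplink takes order $N^2$ rounds. One might therefore expect a fixed bias until $N^2$ rounds have passed. We show that the best achievable error instead falls in infinitely many jumps, located at
\[
N,\quad N^{3/2},\quad N^{5/3},\quad N^{7/4},\quad\ldots
\]
rounds, up to logarithms. Between the jumps, its limit is exactly the reciprocal of a Chebyshev polynomial value. If the gains are known within a factor of two, the successive levels are $1/3$, $1/17$, $1/99$, $1/577,\ldots$ times the Lipschitz constant of the losses. These levels are reached by changing the pilots of \cite{AND}. Each device correlates the broadcast products with its own random signs and inserts the results in a polynomial. Its pilot is then almost pure noise, but the noise cancels across devices. We prove that no protocol reaches a level sooner by more than a polylogarithmic factor.

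Knowledge of the average gains is a common assumption in noncoherent aggregation \cite{NCAir,DCL}. The bias caused by unequal path losses is studied in \cite{AM}, with the path losses known to the server. In \cite{XMES} this bias is removed without channel statistics, but every device knows its instantaneous channel. Occupancy encoding \cite{Occ} is designed to need neither kind of knowledge. Our lower bound applies to any such design when it is run on the channel of Section II, and we know of no earlier bound on the cost of unknown average gains that covers all protocols. The use of private random perturbations with a common feedback signal goes back to distributed beamforming \cite{MHMB}. Polynomial approximation and moment matching are established tools in functional estimation \cite{LNS,WY}. The closest statistical result is that of Kong and Valiant \cite{KV}, who estimate the noise level of a linear regression with a sample-size exponent that depends on the accuracy. Their samples are independent. Here the transmissions can adapt to everything received so far, which is the main difficulty in the lower bound. We handle it by reducing the fading channel to adaptive linear measurements and then applying a martingale form of the vector Carleson embedding theorem \cite{Katz,NPTV}.

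\section{System Model and FL algorithm}
\subsection{System Model}
A server and $N$ devices seek a stationary point of
\[
F(\theta)=\frac1N\sum_{i=1}^N F_i(\theta),\qquad F_i(\theta)=\E_{\xi_i}[f_i(\theta,\xi_i)],\qquad\theta\in\mathbb R^d .
\]
In round $k$, device $i$ chooses two symbols $x_{i,k}\in[-1,1]^2$, and the server receives
\begin{equation}\label{channel}
y_k=\sqrt\rho\sum_{i=1}^N h_{i,k}x_{i,k}+n_k,\qquad h_{i,k}\sim\mathcal N(0,w_i),\quad n_k\sim\mathcal N(0,I_2).
\end{equation}
The fading and noise variables are independent across devices and rounds. This is the channel of \cite{AND} with Rayleigh fading and an explicit peak amplitude. The average gains $w_i\in[1,\kappa]$ are fixed and unknown to everyone, while $\kappa>1$ and $\rho\in(0,1]$ are known. One may also read $w_i$ as the mismatch that remains after an imperfect compensation of the path loss. We write
\[
M=\min\{N,\lfloor1/\rho\rfloor\},\qquad \Lambda=\ln(N/\rho),\qquad
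\delta_j=1\Big/T_j\Big(\frac{\kappa+1}{\kappa-1}\Big),
\]
where $T_j$ is the Chebyshev polynomial of the first kind. Up to a constant, $M$ is the number of devices that can transmit together before their interference exceeds the noise. The numbers $\delta_j$ decrease geometrically to zero.

A \emph{protocol} may use shared and private randomness, unlimited memory and computation, and an unlimited noiseless downlink between rounds. Each device may know its entire loss function. The devices learn about the channel only through the content of the downlink messages. After $K$ rounds the server returns a model $\hat\theta$.

\subsection{Algorithm 1}
Fix $j\ge1$ and define
\begin{equation}\label{q}
q(w)=1-\delta_{j+1}T_{j+1}\Big(\frac{\kappa+1-2w}{\kappa-1}\Big)=\sum_{r=0}^{j}q_rw^{r+1}.
\end{equation}
This polynomial has no constant term, and $|q-1|\le\delta_{j+1}$ on $[1,\kappa]$. The channel multiplies the pilot by $w_i$, so we want a pilot whose mean is proportional to $\sum_r q_rw_i^r$.

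The algorithm has integer parameters $S,K_1,K_2$, a saturation level $R\ge1$ and a radius $\gamma>0$. Put
\[
s=\rho^2K_1,\qquad \psi(x)=R\tanh(x/R),\qquad A=R^j\Big(1+\sum_r|q_r|\Big).
\]
We will have $s\le1$. In every round the server broadcasts only the product $z_k=y_{k,1}y_{k,2}$.

Each iteration begins with $j$ probing blocks of $K_1$ rounds. An active device sends $(1,\omega_{i,k})$, where the $\omega_{i,k}$ are independent uniform signs. It then computes
\begin{equation}\label{pilot}
X_{i,r}=\frac1{\sqrt{K_1}}\sum_{k\in\text{block }r}\omega_{i,k}z_k,\qquad
a_i=\frac1A\sum_{r=0}^jq_r\,s^{(j-r)/2}\prod_{l=1}^r\psi(X_{i,l}).
\end{equation}
Note that $|a_i|\le1$. In each of the next $K_2$ rounds, the devices share a fresh direction $\Phi_k\sim\mathcal N(0,I_d)$. With a fresh sample $\xi_{i,k}$, an active device evaluates at the current model $\theta$
\[
D_{i,k}=\frac{f_i(\theta+\gamma\Phi_k,\xi_{i,k})-f_i(\theta-\gamma\Phi_k,\xi_{i,k})}{2\gamma}\quad\text{(ZO)}
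\qquad\text{or}\qquad D_{i,k}=\nabla f_i(\theta,\xi_{i,k})^T\Phi_k\quad\text{(FO)}.
\]
It sends $(a_i,\psi(D_{i,k}/G)/R)$, where $G$ is the Lipschitz constant of the losses. The gradient estimate is
\begin{equation}\label{grad}
g=\frac{ARG}{\rho Ms^{j/2}K_2}\sum_{k\in\text{data rounds}}\Phi_kz_k .
\end{equation}

\begin{algorithm}[h]
\caption{Two-scalar FL with polynomial pilots}
{\bfseries Input:} $j,S,K_1,K_2,R,\gamma$, smoothness constant $L$, and $\theta_0=0$
\begin{algorithmic}[1]
\FOR{$t=0,\ldots,S-1$}
\STATE Shared randomness selects a uniform set $\mathcal M$ of $M$ active devices. The others stay silent.
\STATE The active devices run $j$ probing blocks and compute their pilots by (\ref{pilot}).
\STATE They run $K_2$ data rounds at $\theta_t$.
\STATE Every party forms $g_t$ by (\ref{grad}) and sets $\theta_{t+1}=\theta_t-g_t/(2L)$.
\ENDFOR
\STATE Return $\hat\theta$ drawn uniformly from $\theta_0,\ldots,\theta_{S-1}$.
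\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
The losses may be nonconvex. We use Lipschitz and smoothness conditions as in \cite{AND}, and we take the local losses to be nonnegative.

\begin{assumption}\label{ass}
Each $f_i(\cdot,\xi_i)$ is differentiable and $G$-Lipschitz. Each $F_i$ is nonnegative and twice continuously differentiable, with $\|\nabla^2F_i\|\le L$. Finally, $F(0)\le\Delta$, where $\Delta\ge G^2/L$.
\end{assumption}

A protocol is \emph{$(\epsilon,\beta)$-accurate} if
\[
\PP\big(\|\nabla F(\hat\theta)\|\le\epsilon\big)\ge1-\beta
\]
for all losses satisfying Assumption \ref{ass} and all $w\in[1,\kappa]^N$. The criterion concerns the returned model. Bounds on the average squared gradient, such as those derived in \cite{AND}, give guarantees of this form for a random iterate. In this section, the positive constants $c,C,M_0$ may depend on $\kappa,j,\epsilon,\beta,G,L,\Delta$, but not on $N$, $\rho$ or $d$.

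\subsection{Convergence of Algorithm 1}
\begin{theorem}\label{upper}
Let $j\ge1$, $\epsilon>G\delta_{j+1}$, $\beta\in(0,1)$ and $M\ge M_0$. With suitable parameters, both the ZO and the FO version of Algorithm 1 are $(\epsilon,\beta)$-accurate and use
\[
K\le\frac C{\rho^2}\Big(\frac1{M^{1/j}}+\frac dM\Big)
\]
rounds. Moreover, $Cd/(\rho M)^2$ rounds without probing suffice if $\epsilon>G\delta_1$. They suffice for every fixed $\epsilon>0$ if the devices know their gains.

Proof: See Appendix \ref{app-upper}.
\end{theorem}

The algorithm does not work by learning the gains. Changing one $w_i$ from $1$ to $\kappa$ adds a positive semidefinite matrix of trace at most $2(\kappa-1)\rho$ to the covariance of $y_k$, which is at least $I_2$. By the chain rule, the relative entropy between the two resulting transcripts is at most $(\kappa-1)^2\rho^2K$. For fixed $d$, this tends to zero as $M$ grows. Even at the end of training, a device can tell these two values apart hardly better than by guessing.

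\subsection{A lower bound for all protocols}
The next theorem is our main result. It shows that both the thresholds and the exponents of Theorem \ref{upper} are optimal.

\begin{theorem}\label{lower}
Let $j\ge1$, $0<\epsilon<G\delta_j$, $\beta\in(0,1/2)$ and $M\ge M_0$. Every $(\epsilon,\beta)$-accurate protocol uses
\[
K\ge\frac{c}{\rho^2M^{1/j}\Lambda^5}
\]
rounds. This holds for every $d\ge1$, even if each device holds one of two publicly known deterministic convex losses.

Proof: See Appendix \ref{app-lower}.
\end{theorem}

For fixed $d$ and $G\delta_{j+1}<\epsilon<G\delta_j$, the optimal number of rounds is therefore $\rho^{-2}M^{-1/j}$, up to a factor $O(\Lambda^5)$. Measured against the $\rho^{-2}$ rounds needed to hear a single device, superposition saves a factor of order $M^2$ when the gains are known and only about $M^{1/j}$ when they are not. The two theorems also give the limiting error for a given budget.

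\begin{corollary}\label{stairs}
Fix $d$ and $\beta\in(0,1/2)$. Let $\rho=1/N$ and $K=\lfloor N^\alpha\rfloor$, and let $\epsilon^*_N$ be the infimum of the $\epsilon$ for which an $(\epsilon,\beta)$-accurate $K$-round protocol exists. If $0<\alpha<2$ and $1/(2-\alpha)$ is not an integer, then
\[
\lim_{N\to\infty}\epsilon^*_N=G\Big/T_{\lceil1/(2-\alpha)\rceil}\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
If $\alpha\ge2$, the limit is zero.

Proof: Let $r=\lceil1/(2-\alpha)\rceil$. Since $\alpha<2-1/r$, Theorem \ref{lower} with $j=r$ rules out each $\epsilon<G\delta_r$ for large $N$. If $r\ge2$, then $\alpha>2-1/(r-1)$, and Theorem \ref{upper} with $j=r-1$ achieves each $\epsilon>G\delta_r$. If $r=1$, use its statement without probing. For $\alpha\ge2$, apply it with arbitrarily large fixed $j$.
\end{corollary}

\section{Asynchronous devices}
In the asynchronous setting of \cite{AND}, some devices are one minislot late, so their pilots collide with the data of the others. More generally, let device $i$ have a fixed offset $o_i\in\{0,\ldots,\bar o\}$. Its symbols arrive in minislots $o_i+1$ and $o_i+2$ of a round of length $\bar o+2$, with the same fading coefficient. We modify Algorithm 1 only by letting the server broadcast
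\begin{equation}\label{async}
z_k=\sum_{l=1}^{\bar o+1}y_{k,l}\,y_{k,l+1}.
\end{equation}
For $\bar o=1$ this is the combination used in \cite{AND}.

\begin{theorem}
Theorems \ref{upper} and \ref{lower} hold for asynchronous devices, with constants that also depend on $\bar o$. The algorithm does not need the offsets, and the lower bound holds even when they are known.

Proof: Appendix \ref{app-upper} uses the channel only through independence across rounds and properties (P1)--(P3), which hold for (\ref{async}). Appendix \ref{app-lower} treats the channel (\ref{general}), which includes the present one with $m=\bar o+2$.
\end{theorem}

\section{Numerical Results}
Table \ref{tab} evaluates the limit in Corollary \ref{stairs}. The entries come from the formula and are not simulations. We have not optimized the constants of Algorithm 1 for moderate $N$.

\begin{table}[h]
\centering
\caption{Limiting value of $\epsilon^*_N/G$ with $N^\alpha$ rounds and $\rho=1/N$}\label{tab}
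\begin{tabular}{c|cccc}
 &$0<\alpha<1$&$1<\alpha<3/2$&$3/2<\alpha<5/3$&$5/3<\alpha<7/4$\\\hline
$\kappa=2$&$1/3$&$1/17$&$1/99$&$1/577$\\
$\kappa=4$&$0.600$&$0.220$&$0.074$&$0.025$\\
$\kappa=9$&$0.800$&$0.471$&$0.246$&$0.125$
\end{tabular}
\end{table}

The entry $1/17$ illustrates both proofs. For $\kappa=2$ and $j=1$, the algorithm produces the weights $q(w)=(24w-8w^2)/17$, which lie in $[16/17,18/17]$. Conversely, suppose that among every $17$ devices, six with gain $1$ and three with gain $2$ pull the model one way, while eight with gain $3/2$ pull it the other way. Both groups have $\sum w_i=12$ and $\sum w_i^2=18$. The majority of one in $17$ first shows in the third moment, and detecting it takes about $N^{3/2}$ rounds.

\section{Conclusion}
We determined, up to logarithms, the cost of removing the average channel gains from two-scalar FL at low SNR. Polynomial pilots attain the optimal error levels, and richer feedback or local computation cannot improve the exponents. The lower bound relies on the peak power constraint and on the absence of outside information about the residual gains. The logarithmic gap and the behavior exactly at the thresholds $\epsilon=G\delta_j$ remain open.

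\appendices

\section{Convergence of Algorithm 1}\label{app-upper}
We first study the pilots, then the gradient estimate, and finally the descent. In this appendix $C$ depends only on $\kappa$, $j$ and $\bar o$, and in particular not on $R$.

Since $\rho M\le1$, each received symbol is a centered Gaussian of variance at most $1+\kappa$, given the inputs. Deleting one device changes it by a Gaussian of variance at most $\kappa\rho$. Hence, conditionally on the inputs of round $k$:
\begin{itemize}
\item[(P1)] $\E z_k=\rho\sum_{i\in\mathcal M}w_ix_{i,k,1}x_{i,k,2}$;
\item[(P2)] $\E z_k^4\le C$;
\item[(P3)] $\E(z_k-z_k')^2\le C\rho$, where $z_k'$ is computed with the signal of one given device deleted.
\end{itemize}
Put $\hat a_i=Aa_i/s^{j/2}$ and $F_q=\frac1N\sum_iq(w_i)F_i$.

\begin{lemma}\label{lem-pilot}
Let $\rho\le s\le1$. Conditionally on $\mathcal M$, every $i\in\mathcal M$ satisfies $|w_i\E\hat a_i-q(w_i)|\le C/R$. For any fixed vectors $u_i$ of norm at most one,
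\[
\E\Big\|\sum_{i\in\mathcal M}(\hat a_i-\E\hat a_i)u_i\Big\|^2\le \frac{CA^2M}{s^j}.
\]
\end{lemma}

\begin{lemma}\label{lem-mse}
Let $\rho\le s\le1$ and $\gamma=G/(RLd)$. Given the history before iteration $t$,
\begin{equation}\label{mse}
\E\|g_t-\nabla F_q(\theta_t)\|^2\le CG^2\Big(\frac{A^2R^2d}{\rho^2M^2s^jK_2}+\frac{A^2}{Ms^j}+\frac1{R^2}+\frac1M\Big).
\end{equation}
\end{lemma}

\subsection{Proof of Lemma \ref{lem-pilot}: Mean and variance of the pilots}
Fix a device $i$ and a block, and write $X$ for its statistic in (\ref{pilot}). By (P1), $\E X=\sqrt s\,w_i$. Let $X'$ be the same statistic computed from the products $z_k'$ with device $i$ deleted. The signs $\omega_{i,k}$ are independent of these products, so $X'$ is symmetric. Independence across rounds, (P2) and (P3) give
\[
\E X^2+\E X'^2\le C,\qquad \E(X-X')^2\le sw_i^2+C\rho\le Cs .
\]
The function $\chi(x)=x-\psi(x)$ is odd, and $|\chi'(x)|=\tanh^2(x/R)\le|x|/R$. Therefore
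\[
|\E\chi(X)|\overset{(a)}{=}|\E[\chi(X)-\chi(X')]|\le\frac1R\E\big[|X-X'|(|X|+|X'|)\big]\overset{(b)}{\le}\frac{C\sqrt s}R,
\]
where $(a)$ uses the symmetry of $X'$ and $(b)$ is the Cauchy--Schwarz inequality. Thus $\E\psi(X)=\sqrt s\,\tilde w_i$ with $|\tilde w_i-w_i|\le C/R$. The blocks are independent and identically distributed, so $\E\hat a_i=\sum_rq_r\tilde w_i^r$. The first claim follows from (\ref{q}).

For the second claim, let $U=\sum_ia_iu_i$. For a probing round $k$, let $U^{(k)}$ be obtained by omitting that round from all the sums $X_{i,r}$. The first and second derivatives of $a_i$ with respect to any one $X_{i,r}$ are bounded by one. By Taylor's formula,
\[
U-U^{(k)}=\frac{z_k}{\sqrt{K_1}}\sum_i\omega_{i,k}u_i'+\mathrm{rem},\qquad\|\mathrm{rem}\|\le\frac{Mz_k^2}{2K_1},
\]
where the vectors $u_i'$ have norm at most one and are independent of round $k$. Expanding the fourth power gives $\E\|\sum_i\omega_{i,k}u_i'\|^4\le3M^2$. Hence
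\[
\E\|U-\E U\|^2\overset{(a)}{\le}\sum_k\E\|U-U^{(k)}\|^2\overset{(b)}{\le}CjK_1\Big(\frac M{K_1}+\frac{M^2}{K_1^2}\Big)\overset{(c)}{\le}CM .
\]
Here $(a)$ is the Efron--Stein inequality \cite[Thm.~3.1]{BLM} applied to each coordinate, $(b)$ uses Cauchy--Schwarz and (P2), and $(c)$ uses $K_1=s/\rho^2\ge1/\rho\ge M$. Multiplying by $A^2/s^j$ completes the proof.

\subsection{Proof of Lemma \ref{lem-mse}: Error of the gradient estimate}
Let $p_i=G\,\E[\Phi_k\psi(D_{i,k}/G)]$. For a fixed sample, $D_{i,k}$ is an odd $G$-Lipschitz function of $\Phi_k$. Gaussian concentration \cite[Thm.~5.6]{BLM} gives $\PP(|D_{i,k}|>x)\le2e^{-x^2/(2G^2)}$, so $\E D_{i,k}^4\le16G^4$. We also have $|\chi(x)|\le x^2/(2R)$ and, by smoothness,
\[
|\E_\xi D_{i,k}-\nabla F_i(\theta_t)^T\Phi_k|\le L\gamma\|\Phi_k\|^2/2 .
\]
Every scalar random variable $Y$ satisfies $\|\E[\Phi_kY]\|\le(\E Y^2)^{1/2}$. Applying this to the two errors gives
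\begin{equation}\label{pi}
\|p_i-\nabla F_i(\theta_t)\|\le 2G/R+L\gamma d=3G/R .
\end{equation}

By (P1), the mean of $g_t$ given $\mathcal M$ and the pilots is $\bar g=\frac1M\sum_{i\in\mathcal M}\hat a_iw_ip_i$. Write $\bar a_i=\E[\hat a_i|\mathcal M]$ and decompose
\begin{align*}
g_t-\nabla F_q={}&(g_t-\bar g)+\frac1M\sum_{i\in\mathcal M}(\hat a_i-\bar a_i)w_ip_i
+\frac1M\sum_{i\in\mathcal M}\big(\bar a_iw_ip_i-q(w_i)\nabla F_i\big)\\
&+\Big(\frac1M\sum_{i\in\mathcal M}q(w_i)\nabla F_i-\nabla F_q\Big).
\end{align*}
The mean squares of these four terms are bounded, in order, by the four terms of (\ref{mse}). For the first, the data rounds are conditionally independent and $\E\|\Phi_kz_k\|^2\le Cd$ by (P2). The second and third follow from Lemma \ref{lem-pilot} and (\ref{pi}). The fourth is the error of a sample mean of $M$ vectors of norm at most $2G$, drawn without replacement.

\subsection{Proof of Theorem \ref{upper}: Convergence analysis}
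Choose
\[
K_1=\big\lceil\rho^{-2}(A^2R^2/M)^{1/j}\big\rceil,\qquad K_2=\big\lceil R^2d/(\rho^2M)\big\rceil .
\]
Then $s^j\ge A^2R^2/M$ and $s\ge1/M\ge\rho$. For fixed $R$ and large $M$, we also have $s\le1$ and $M\ge R^2$. The right side of (\ref{mse}) is then at most $CG^2/R^2$.

Since $0<q(w_i)<2$, the function $F_q$ is nonnegative and $2L$-smooth, and $F_q(0)\le2\Delta$. Smoothness gives
\[
F_q(\theta_{t+1})\le F_q(\theta_t)-\frac1{4L}\|\nabla F_q(\theta_t)\|^2+\frac1{4L}\|g_t-\nabla F_q(\theta_t)\|^2 .
\]
Summing over $t$, we obtain
\[
\E\|\nabla F_q(\hat\theta)\|^2\le 8L\Delta/S+CG^2/R^2 .
\]
Choose the constants $S$ and $R$ so that this is at most $\beta(\epsilon-G\delta_{j+1})^2$. We have $\|\nabla F-\nabla F_q\|\le G\delta_{j+1}$ everywhere, so Markov's inequality proves accuracy. The number of rounds is $S(jK_1+K_2)$, which has the stated order.

For the last two statements, omit the probing. Use the fixed pilots $a_i=2/(\kappa+1)$ or $a_i=1/w_i$, and put $A=s=1$ in (\ref{grad}). The weights $a_iw_i$ replace $q(w_i)$. They are within $\delta_1$ of one in the first case and equal to one in the second. The second term of (\ref{mse}) is absent, and the same argument applies with $K_2=\lceil R^4d/(\rho M)^2\rceil$.

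\section{Lower bound for all protocols}\label{app-lower}
We prove the bound for any channel whose output, given the past and the current inputs, has the law
\begin{equation}\label{general}
y_k\sim\mathcal N(0,\Sigma_k),\qquad\Sigma_k=I_m+\sum_iw_iQ_{i,k},\qquad Q_{i,k}\succeq0,\quad\tr Q_{i,k}\le m\rho,
\end{equation}
where device $i$ chooses $Q_{i,k}$. Constants may depend on $m$. The channel (\ref{channel}) has $m=2$ and $Q_{i,k}=\rho x_{i,k}x_{i,k}^T$. Complex Rayleigh fading and any fixed number of minislots or antennas also fit (\ref{general}).

In the hard instances, the loss of device $i$ is determined by a sign $v_i$. We replace the protocol by a \emph{linear scheme}, which makes a fixed finite number of measurements
\[
Y_t=\sum_{i=1}^Nb_{t,i}(v_i)\,w_i+\mathcal N(0,1).
\]
The scheme chooses the $2N$ coefficients $b_{t,i}(\pm1)$ from a random seed and the earlier measurements, without seeing $v$ or $w$. It is defined for all real $w_i$. The \emph{energy} spent on device $i$ is $e_i=\sum_tb_{t,i}(v_i)^2$. The first lemma makes this replacement.

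\begin{lemma}\label{lem-emul}
Let $K\le\rho^{-2}$ and $M\ge2$. For every $K$-round protocol there is a linear scheme that always satisfies $e_i\le s:=CK\rho^2\Lambda^2$ and has the following properties for all $v$ and all $w\in[1,\kappa]^N$. Its output is within total variation distance $C/\Lambda$ of the output of the protocol, and $\PP(\sum_ie_i>2Ms)\le1/N$.
\end{lemma}

The second lemma provides the distribution of the gains.

\begin{lemma}\label{lem-prior}
Let $0<\delta^*<\delta_j$. There are $1<\underline w<\overline w<\kappa$ and $\tau_0\in(0,1]$ such that the following holds for every $\tau\in(0,\tau_0]$. There are $\delta\in(\delta^*,\delta_j)$ and a finitely supported signed measure $\nu$ on $[\underline w,\overline w]$, with $|\nu|$ a probability measure, such that
\begin{equation}\label{match}
\int\E\,p(u+\tau\zeta)\,\nu(du)=\delta\,p(0),\qquad\zeta\sim\mathcal N(0,1),
\end{equation}
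for every polynomial $p$ of degree at most $j$.
\end{lemma}

For $\lambda\in[-1,1]$, let $\PP_\lambda$ make the devices independent, with
\begin{equation}\label{prior}
\PP_\lambda(v_i=v,\,u_i=u)=\tfrac12\big(|\nu|(u)+\lambda v\,\nu(u)\big),\qquad w_i=u_i+\tau\zeta_i,
\end{equation}
where $\zeta\sim\mathcal N(0,I_N)$ is independent of $(v,u)$. Taking $p=1$ in (\ref{match}) shows that $\E_\lambda v_i=\lambda\delta$. The third lemma says that a linear scheme cannot detect this bias.

\begin{lemma}\label{lem-tv}
There are $s_0>0$ and $C$, depending only on $\kappa$ and $j$, with the following property. Suppose that a linear scheme always satisfies $e_i\le s\le s_0$, and that $\E_\lambda\sum_ie_i\le4Ms$ for all $\lambda$. Then the laws of its output under $\PP_1$ and $\PP_{-1}$ are within total variation distance
\[
C\tau^{-1}\ln(2N)\sqrt{Ms^j}.
\]
\end{lemma}

Its proof uses the following continuous-time form of the vector Carleson embedding theorem \cite{Katz,NPTV}, which we prove for completeness.

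\begin{lemma}\label{lem-carl}
Let $\mu$ and $H$ be continuous square-integrable martingales in $\mathbb R^N$ on $[0,T]$, both starting at zero. If the matrix quadratic variation satisfies $\langle\mu\rangle_T\preceq I$, then
\[
\E\int_0^TH_t^T\,d\langle\mu\rangle_t\,H_t\le C\ln^2(2N)\,\E\|H_T\|^2
\]
for an absolute constant $C$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem-emul}: Reduction to linear measurements}
Put all the randomness of the protocol in the seed. Given the outputs emulated so far, the scheme can compute the matrix $Q_i(v)$ that device $i$ would choose next, for either sign $v$. It must then sample $\mathcal N(0,\Sigma)$, where $\Sigma=I+\sum_iw_iQ_i(v_i)$.

For a known matrix $B\succeq I$, a \emph{query at $B$} returns
\[
\hat W=W+E,\qquad W=B^{-1/2}\Sigma B^{-1/2}.
\]
Here $E$ is symmetric with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal, and $\sigma^{-2}=C_1\Lambda$. After the known matrix $B^{-1}$ is subtracted, a query consists of $m(m+1)/2$ linear measurements. The energy it spends on device $i$ is at most
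\begin{equation}\label{energy}
\sigma^{-2}\|B^{-1/2}Q_i(v_i)B^{-1/2}\|_F^2\le\sigma^{-2}t_i^2,\qquad t_i=\tr(B^{-1}Q_i(v_i))\le m\rho .
\end{equation}
If $\Sigma\preceq B$ and all $w_i\ge1$, then $\sum_it_i\le m$, and so
\begin{equation}\label{total}
\sum_it_i^2\le m^2\rho^2\min\{N,1/\rho\}\le2m^2\rho^2M .
\end{equation}

Let $w\in[1,\kappa]^N$. We first describe an ideal experiment in which each $E$ is conditioned on $\|E\|\le1/20$. By symmetry, $\E\hat W=W$ still holds.

\emph{1) Rescaling.} Start from $B=(1+\kappa mN)I\succeq\Sigma$. Repeatedly query at $B$ and replace it by $B'=B^{1/2}(\hat W+I/20)B^{1/2}$. Then $\Sigma\preceq B'\preceq\Sigma+B/10$. After $J=\lceil\log_{10}(8(1+\kappa mN))\rceil$ steps,
\[
\Sigma\preceq B\preceq\tfrac{10}9\Sigma+\tfrac18I\preceq\tfrac54\Sigma .
\]
Keep this $B$. Further queries are independent, have mean $W$ with $\frac45I\preceq W\preceq I$, and satisfy $\|\hat W-I\|\le1/4$.

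\emph{2) A coin.} Given $y\ne0$, draw $l\ge1$ with probability $2^{-l}$, make $l$ queries, and form $U=2^l\prod_{r=1}^l(I-\hat W_r)$. Then $\|U\|\le1/2$ and $\E U=\sum_{l\ge1}(I-W)^l=W^{-1}-I$. Declare heads with probability $\frac12+y^TUy/\|y\|^2$. The overall probability of heads is $y^T(W^{-1}-I/2)y/\|y\|^2$.

\emph{3) Rejection sampling.} We use the Poisson thinning device of exact simulation \cite{BPR}. Draw $y\sim\mathcal N(0,2I)$, flip a Poisson number of these coins with mean $\|y\|^2/2$, and accept if none shows heads. Otherwise start a new trial. The probability of accepting $y$ is $\exp(-\frac12y^TW^{-1}y+\frac14\|y\|^2)$. An accepted $y$ thus has law $\mathcal N(0,W)$, and $B^{1/2}y$ has exactly the required law.

A trial succeeds with probability $2^{-m/2}\sqrt{\det W}\ge(2/5)^{m/2}$ and uses $2m$ queries on average. By Wald's identity, step 3 uses at most $C$ queries on average. We cap the total number of queries over all rounds at $P=K(J+\lceil\Lambda\rceil)\le CK\Lambda$. By Markov's inequality, the ideal experiment needs more with probability at most $C/\Lambda$.

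The actual scheme uses unconditioned noise. It stops with an arbitrary output if it would exceed the cap, if an update gives $B'\not\succeq I$, or if a coin probability leaves $[0,1]$. Unused measurements have zero coefficients. By (\ref{energy}), $e_i\le s:=P\sigma^{-2}m^2\rho^2\le CK\rho^2\Lambda^2$ for all real $w$. The actual and ideal experiments can be coupled to agree except with probability
\[
P\cdot\PP(\|E\|>1/20)\le2Pm^2e^{-1/(800m^2\sigma^2)}\le\frac1{N\Lambda},
\]
where the last step holds for large $C_1$ because $K\le\rho^{-2}\le e^{2\Lambda}$. When they agree, (\ref{total}) holds at every query, so $\sum_ie_i\le2Ms$. Both energy bounds remain true when $s$ is enlarged to $CK\rho^2\Lambda^2$.

\subsection{Proof of Lemma \ref{lem-prior}: Moment matching}
Let $p_*(w)=T_j\big(\frac{\overline w+\underline w-2w}{\overline w-\underline w}\big)$. Choose $[\underline w,\overline w]$ close enough to $[1,\kappa]$ that $1/p_*(0)\in(\delta^*,\delta_j)$. There are points $x_0<\dots<x_j$ in this interval with $p_*(x_l)=(-1)^l$. Let $p_0,\ldots,p_j$ be their Lagrange basis. The number $p_l(0)=\prod_{r\ne l}x_r/(x_r-x_l)$ has sign $(-1)^l$. Interpolating $p_*$ therefore gives $\sum_l|p_l(0)|=p_*(0)$.

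The map $\mathcal S_\tau p(u)=\E\,p(u+\tau\zeta)$ is unit triangular on the polynomials of degree at most $j$, and it tends to the identity as $\tau\to0$. Put $c_l=(\mathcal S_\tau^{-1}p_l)(0)$. Interpolating $\mathcal S_\tau p$ and applying $\mathcal S_\tau^{-1}$ gives $p(0)=\sum_lc_l\,\mathcal S_\tau p(x_l)$. Thus (\ref{match}) holds with $\delta=1/\sum_l|c_l|$ and $\nu(x_l)=\delta c_l$. Finally, $\delta\to1/p_*(0)$ as $\tau\to0$.

\subsection{Proof of Lemma \ref{lem-carl}: The martingale inequality}
For $0\le l<N$, let $\sigma_l$ be the first time at which $\tr\langle\mu\rangle_t$ reaches $l$, or $T$ if it never does. Put $\sigma_N=T$ and $A_l=\langle\mu\rangle_{\sigma_{l+1}}-\langle\mu\rangle_{\sigma_l}$. Then $A_l\succeq0$, $\tr A_l\le1$ and $\sum_lA_l\preceq I$. The integral is at most
\[
2\sum_l\sup_{\sigma_l\le t\le\sigma_{l+1}}\|H_t-H_{\sigma_l}\|^2+2\sum_lH_{\sigma_l}^TA_lH_{\sigma_l}.
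\]
By Doob's inequality and the orthogonality of martingale increments, the first term has mean at most $8\E\|H_T\|^2$.

For the second term, let $J=\lfloor\log_2N\rfloor+1$. For each dyadic interval $\mathcal I=(x,x']\subseteq(0,N]$ with integer endpoints, put $D_{\mathcal I}=H_{\sigma_{x'}}-H_{\sigma_x}$. Every $H_{\sigma_l}$ is a sum of at most $J$ distinct such increments. Hence, on every sample path,
\[
\sum_lH_{\sigma_l}^TA_lH_{\sigma_l}\le J\sum_{\mathcal I}D_{\mathcal I}^T\Big(\sum_lA_l\Big)D_{\mathcal I}\le J\sum_{\mathcal I}\|D_{\mathcal I}\|^2 .
\]
There are $J$ possible lengths, and intervals of one length are disjoint. The mean of the right side is therefore at most $J^2\E\|H_T\|^2$.

\subsection{Proof of Lemma \ref{lem-tv}: Adaptive measurements}
Fix $\lambda\in(-1,1)$ and a function $\varphi\in[0,1]$ of the seed and the measurements. It suffices to bound $|\frac d{d\lambda}\E_\lambda\varphi|$ by the stated quantity and integrate over $\lambda$. Let $\He_r$ be the Hermite polynomials, defined by $e^{ax-a^2/2}=\sum_r\He_r(x)a^r/r!$.

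\emph{1) The posterior of $\zeta$.} Realize $Y_t$ as the increment over $[t-1,t]$ of a Brownian motion with drift $\sum_ib_{t,i}(v_i)w_i$. Let $\mathcal F_t$ be generated by $(v,u)$, the seed, and the observed path up to time $t$. Let $T$ be the final time, and write $b(t)=(b_{\lceil t\rceil,i}(v_i))_{i\le N}$. The coefficients are determined by the observed past and $\mathcal F_0$, so the log-likelihood is quadratic in $\zeta$. Given $\mathcal F_t$, the vector $\zeta$ is therefore Gaussian with covariance
\[
\Gamma_t=\Big(I+\tau^2\int_0^tb(x)b(x)^Tdx\Big)^{-1}.
\]
Its mean $\mu_t$ is a continuous martingale with $\mu_0=0$. Since $\mu_t\mu_t^T+\Gamma_t=\E[\zeta\zeta^T|\mathcal F_t]$ is also a martingale,
\begin{equation}\label{qv}
\langle\mu\rangle_t=I-\Gamma_t\preceq I,\qquad V_i(t):=\langle\mu_i\rangle_t\le\tau^2e_i .
\end{equation}
The last bound uses $I-(I+X)^{-1}\preceq X$ for $X\succeq0$.

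Put $H_{r,i}(t)=\E[\He_r(\zeta_i)|\mathcal F_t]$. These martingales have the generating function
\[
\sum_rH_{r,i}\,a^r/r!=\exp(a\mu_i-a^2V_i/2),
\]
and It\^o's formula gives
\begin{equation}\label{ito}
dH_{r,i}=rH_{r-1,i}\,d\mu_i .
\end{equation}
The generating function also shows that $H_{r,i}=\E_Z(\mu_i+\mathrm i\sqrt{V_i}Z)^r$ for a standard Gaussian $Z$. Since $(\E|Z|^r)^{1/r}\le\sqrt r$, we get $|H_{r,i}|\le(|\mu_i|+\sqrt{rV_i})^r$. In the same way, $|\He_r(x)|\le(|x|+\sqrt r)^r$.

Every continuous martingale $X$ with $X_0=0$ satisfies $\|X_T\|_{L^p}\le2\sqrt p\,\|\langle X\rangle_T^{1/2}\|_{L^p}$ for $p\ge2$ \cite{CK}. Taking $p=2r$ and using (\ref{qv}), we obtain for $r\ge1$
\begin{equation}\label{moment}
\E[H_{r,i}(T)^2|\mathcal F_0]\le(16r)^r\,\E[V_i(T)^r|\mathcal F_0]\le(16r\tau^2s)^r\,\frac{\E[e_i|\mathcal F_0]}s .
\end{equation}

\emph{2) Cancellation of low degrees.} Let $\varphi_i(v,w)$ be the mean of $\varphi$ when device $i$ is fixed at $(v,w)$ and the others are drawn from $\PP_\lambda$. It is continuous in $w$, because the relative entropy between the experiments at $w$ and $w'$ is at most $s(w-w')^2/2$. Let $\bar\nu$ be the convolution of $\nu$ with $\mathcal N(0,\tau^2)$. Let $\eta$ be $\bar\nu$ minus a point mass of weight $\delta$ at zero. By (\ref{match}), $\eta$ integrates every polynomial of degree at most $j$ to zero. We have
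\begin{equation}\label{deriv}
\frac d{d\lambda}\E_\lambda\varphi\overset{(a)}{=}\sum_i\sum_{v=\pm1}\frac v2\int\varphi_i(v,w)\,\bar\nu(dw)\overset{(b)}{=}\sum_i\sum_{v=\pm1}\frac v2\int\varphi_i(v,w)\,\eta(dw).
\end{equation}
Here $(a)$ is the product rule applied to (\ref{prior}). Step $(b)$ uses $\varphi_i(1,0)=\varphi_i(-1,0)$, which holds because a device with zero gain has no effect on the measurements.

For each $(v,u)$ of positive probability, expand in Hermite polynomials:
\begin{equation}\label{expand}
\varphi_i(v,u+\tau x)=\sum_{r\ge0}\frac{\He_r(x)}{r!}\,\E[\varphi H_{r,i}(T)\,|\,v_i=v,u_i=u].
\end{equation}
By (\ref{moment}), the conditional expectation is at most $(4\tau\sqrt{rs})^r$ in absolute value for $r\ge1$. For small $s_0$ the series therefore converges locally uniformly. It equals the left side in Gaussian $L^2$, and hence at every $x$ by continuity. Moreover, for $r\ge1$,
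\[
\int\Big|\He_r\Big(\frac{w-u}\tau\Big)\Big|\,|\eta|(dw)\le2\Big(\frac\kappa\tau+2\sqrt r\Big)^r\le\Big(\frac{C\sqrt r}\tau\Big)^r .
\]
Since $r!\ge(r/e)^r$, we may integrate (\ref{expand}) term by term against $\eta$ when $s_0$ is small. The terms with $r\le j$ vanish. We average over $u_i$ given $v_i$ and use $\PP_\lambda(v_i=v)=(1+\lambda v\delta)/2$. Then (\ref{deriv}) becomes
\begin{equation}\label{series}
\frac d{d\lambda}\E_\lambda\varphi=\sum_{r>j}\frac{\E[\varphi Z_r]}{r!},\qquad Z_r=\sum_ic_{r,i}H_{r,i}(T),\qquad
c_{r,i}=\frac{v_i}{1+\lambda v_i\delta}\int\He_r\Big(\frac{w-u_i}\tau\Big)\eta(dw).
\end{equation}
The $c_{r,i}$ are $\mathcal F_0$-measurable. Since $\delta<\delta_j<1$, they satisfy $|c_{r,i}|\le(C\sqrt r/\tau)^r$.

\emph{3) Summing over devices.} Feedback can correlate the summands of $Z_r$, and Lemma \ref{lem-carl} bounds the effect. Let $r\ge j+1\ge2$ and $H=(c_{r,i}H_{r-1,i})_{i\le N}$. By (\ref{ito}), $Z_r=r\int_0^TH^Td\mu$. Therefore
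\[
\E Z_r^2\overset{(a)}{\le}Cr^2\ln^2(2N)\,\E\|H(T)\|^2\overset{(b)}{\le}Cr^2\ln^2(2N)\Big(\frac{C\sqrt r}\tau\Big)^{2r}(16r\tau^2s)^{r-1}M,
\]
where $(a)$ uses the It\^o isometry, (\ref{qv}) and Lemma \ref{lem-carl}, and $(b)$ uses (\ref{moment}) and $\E\sum_ie_i\le4Ms$. Substituting in (\ref{series}) and using $r!\ge(r/e)^r$ again gives
\[
\Big|\frac d{d\lambda}\E_\lambda\varphi\Big|\le\frac{\ln(2N)\sqrt M}\tau\sum_{r>j}C^rs^{(r-1)/2}\le\frac{C\ln(2N)}\tau\sqrt{Ms^j}
\]
for small enough $s_0$. This proves the lemma.

\subsection{Proof of Theorem \ref{lower}: The hard losses}
Let $r_0=\pi G/(2L)$. Define $\ell$ by $\ell(0)=0$ and
\[
\ell'(x)=G\sin(Lx/G)\ \text{ for }|x|\le r_0,\qquad\ell'(x)=G\,\mathrm{sign}(x)\ \text{ for }|x|>r_0 .
\]
Give device $i$ the deterministic convex loss $F_i(\theta)=\ell(\theta^{(1)}+v_ir_0)$, where $\theta^{(1)}$ is the first coordinate. Then $F(0)=G^2/L$, and Assumption \ref{ass} holds. With $\bar v=\frac1N\sum_iv_i$, we have
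\begin{equation}\label{sign}
\partial_1F(\theta)\ge G\bar v\ \text{ if }\theta^{(1)}\ge0,\qquad\partial_1F(\theta)\le G\bar v\ \text{ if }\theta^{(1)}\le0 .
\end{equation}

Apply Lemma \ref{lem-prior} with a fixed $\delta^*\in(\epsilon/G,\delta_j)$. Take $\tau^{-2}=C_2\Lambda$, with $C_2$ so large that $\tau\le\tau_0$ and $\PP_\lambda(w\notin[1,\kappa]^N)\le1/N$ for all $\lambda$. A Gaussian tail bound allows this because $[\underline w,\overline w]$ lies strictly inside $[1,\kappa]$.

Suppose that an $(\epsilon,\beta)$-accurate protocol has $K\le c\rho^{-2}M^{-1/j}\Lambda^{-5}$, and take the linear scheme of Lemma \ref{lem-emul}. It has $s\le CcM^{-1/j}\Lambda^{-3}$, which is at most $s_0$ for small $c$. For every $\lambda$,
\[
\E_\lambda\sum_ie_i\le2Ms+\frac2N\,Ns\le4Ms .
\]
By Lemma \ref{lem-tv}, the distance between its output laws under $\PP_1$ and $\PP_{-1}$ is at most
\begin{equation}\label{final}
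C\Lambda^{3/2}(Cc\Lambda^{-3})^{j/2}\le C'\sqrt c .
\end{equation}

On the other hand, Chebyshev's inequality gives $\PP_1(G\bar v>\epsilon)\ge1-C/N$. By (\ref{sign}), accuracy and Lemma \ref{lem-emul}, the scheme returns $\hat\theta^{(1)}<0$ under $\PP_1$ with probability at least $1-\beta-C/N-C/\Lambda$. In the same way, it returns $\hat\theta^{(1)}>0$ under $\PP_{-1}$ with at least this probability. Since $N\ge M$ and $\Lambda\ge2\ln M$, the distance between the two laws is at least $(1-2\beta)/2$ once $M\ge M_0$. This contradicts (\ref{final}) for small $c$, and the theorem follows.

\end{document}
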